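# How far can Gaussian-copula quantile estimating equations be improved? A closed-form efficiency bound for longitudinal data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile estimating equations for longitudinal data often take their working correlation from a Gaussian copula. We determine how much they lose when that copula is correct. The number of visits $n$ and the number of covariates are fixed, and the conditional margins are unspecified apart from one linear quantile and standard regularity conditions. We obtain the semiparametric efficiency bound as an explicit Hermite series. A one-step estimator attains it under rate conditions on preliminary estimators, which can always be met when the covariates take finitely many values. We then find the largest factor by which the variance of the optimally weighted equations can be reduced. For nonnegative exchangeable correlation, its supremum at the median is $\pi/2$. For AR(1) correlation $\rho\ge0$ and a fixed quantile level, it has order $\min\{n^{1/2},(1-\rho)^{-1/4}\}$. Over all quantile levels and all correlation matrices with nonnegative partial correlations, its supremum is exactly $2n-1$. Without a sign restriction it is unbounded, already for three visits.

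**KEYWORDS** Gaussian copula; Hermite polynomials; longitudinal data; quantile regression; semiparametric efficiency

## 1. Introduction

Quantile regression [1] describes how covariates act on different parts of a response distribution. With longitudinal data, the dependence within a subject is usually exploited by weighting the residual signs with the inverse of their covariance matrix, following Jung [2]. Fu and Wang [3] computed this matrix from a Gaussian copula. Fu, Fu and Song [4] added leverage weights, smoothing and a SCAD penalty, and gave an oracle property for the resulting penalized weighted quantile estimating equations (PWQEE). Wang et al. [5] also modelled the dependence by a copula. If nothing is known beyond the conditional quantile, optimally weighted sign equations cannot be improved [6,7]. A Gaussian copula, however, specifies much more than the covariance of the signs.

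Efficiency calculations in copula models generally lead to coupled Sturm–Liouville equations [8, Section 4.7]. For the *correlation parameter* of a Gaussian copula, the problem was solved by Klaassen and Wellner [9], Hoff et al. [10] and Segers et al. [11]. Klaassen and Wellner also raised the question of information bounds for the *margins*. Chen et al. [12] proved that sieve maximum likelihood is efficient for smooth functionals of the margins, with a bound defined through an infinite-dimensional optimization problem. Einmahl and van den Akker [13] showed that some nonsmooth copulas even permit faster rates. We are not aware of an earlier closed form for marginal quantiles under a Gaussian copula, or of sharp limits on the resulting gain.

In this paper we supply both, in the regression setting of [4]. The main observation is that the scores for the margins split into orthogonal $n\times n$ blocks, one for each Hermite degree. The block of degree one is the matrix used in [11]. A quantile involves infinitely many blocks, and summing them gives a lower bound for all estimators. The same decomposition produces an efficient estimator. It also reduces the comparison with [4] to matrix inequalities, which we solve for the exchangeable and AR(1) structures used there and for general positive dependence.

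Section 2 gives the bound and the estimator. Section 3 measures the possible improvement, and Section 4 concludes. Proofs are collected in the Appendix.

## 2. Methodology and main results

### 2.1. The bound and a corrected estimating function

We observe $N$ independent copies of $(X,y)$, where $y=X\beta+\epsilon\in\mathbb R^n$ and the $n\times d$ matrix $X$ has rows $x_j^T$. The integers $n\ge2$ and $d$ are fixed. Let $F_j(\cdot|X)$ and $f_j(\cdot|X)$ be the conditional distribution function and density of $\epsilon_j$. Define the normal scores
$$Z_j=T_j(y_j,X)=\Phi^{-1}\{F_j(y_j-x_j^T\beta|X)\}.$$
The model is
$$F_j(0|X)=\tau\quad(1\le j\le n),\qquad Z\mid X\sim N(0,\Sigma(\theta)).\tag{1}$$
The margins are otherwise unknown and may change with $j$ and $X$. The parameter $\theta\in\mathbb R^m$ is unknown, and $m=0$ means that the correlation matrix is known. True values are $\beta_0$, $\theta_0$ and $\Sigma=(\sigma_{jl})$. We write $Q=\Sigma^{-1}$.

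Let $S_j(\beta)=\tau-I(y_j\le x_j^T\beta)$, $S=S(\beta_0)$ and $V=\operatorname{Var}(S)$. Put $D=\operatorname{diag}\{f_j(0|X)\}X$ and $\bar D=\mathbb ED$. On the selected covariates, the PWQEE is asymptotically an equation $\sum_iA_0(X_i)S_i(\beta)=0$ for some matrix function $A_0$. By the Gauss–Markov inequality, its sandwich covariance is at least $\mathcal I_0^{-1}$, where
$$\mathcal I_0=\mathbb E(D^TV^{-1}D).$$
Equality holds for $A_0=D^TV^{-1}$. Thus $\mathcal I_0$ represents the best version of the method in [4].

Let $z=\Phi^{-1}(\tau)$ and $\varphi=\Phi'(z)$, and let $H_k$ be the Hermite polynomials orthonormal under $N(0,1)$. Write $\circ$ for entrywise products and powers, with $\Sigma^{\circ0}$ the matrix of ones. Define
$$a_k=\varphi^2H_k(z)^2,\qquad M_k=kI+Q\circ\Sigma^{\circ k}.$$
The familiar matrix $V$ and the matrix $K$ that replaces it are
$$V=\sum_{k\ge0}a_k\frac{\Sigma^{\circ(k+1)}}{k+1},\qquad K=\sum_{k\ge0}a_kM_k^{-1}.\tag{2}$$

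Three more matrices account for $\theta$. With $\dot\Sigma_r=\partial\Sigma/\partial\theta_r$ and $C_{jr}=(Q\dot\Sigma_r)_{jj}$, set
$$\Gamma=M_1^{-1}C,\qquad B=\varphi z\Gamma,\qquad J=\big(\tfrac12\operatorname{tr}Q\dot\Sigma_rQ\dot\Sigma_{r'}\big)_{r,r'}-C^T\Gamma .$$
Here $J$ is the efficient information for $\theta$ found in [11]. Let $\bar K=K+BJ^{-1}B^T$, with $\bar K=K$ if $m=0$. The information for $\beta$ will be
$$\mathcal I=\mathbb E\{(D-\bar D)^TK^{-1}(D-\bar D)\}+\bar D^T\bar K^{-1}\bar D.\tag{3}$$
In particular, not knowing $\theta$ costs nothing at the median, where $B=0$, or when $\bar D=0$.

To construct an estimator, define polynomial vectors $e_k$, $w_k$ and $r_k$ by
$$e_{kj}=(QZ)_jH_k(Z_j)-H_k'(Z_j),\qquad w_{kj}=\frac{H_{k+1}(Z_j)}{\sqrt{k+1}},\qquad r_k=w_k-M_k^{-1}e_k .$$
Note that $r_0=0$. Let $\dot\ell$ be the score of $N(0,\Sigma(\theta))$, and put $\ell^*=\dot\ell-\Gamma^Te_1$. The corrections to the sign vector are
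$$\xi(Z)=\varphi\sum_{k\ge1}H_k(z)r_k,\qquad \zeta(Z)=BJ^{-1}\ell^* .$$
With $\bar A=\bar D^T\bar K^{-1}$ and $A(X)=(D-\bar D)^TK^{-1}+\bar A$, the corrected estimating function is
$$s=A(X)\{S-\xi(Z)\}-\bar A\zeta(Z).\tag{4}$$
Algorithm 1 uses (4) with the standard sample-splitting device [14,15].

**Algorithm 1 (One-step correction)**

*Step 0.* Divide the subjects into two halves. From the first half, compute preliminary estimates $\tilde\beta,\tilde\theta,\tilde D(\cdot),\tilde T_j$. Form plug-in versions of $A$, $\bar A$ and $\mathcal I$, replacing expectations by averages over this half.

*Step 1.* On the second half, evaluate (4) at these estimates, with $S(\tilde\beta)$ in place of $S$ and $\tilde Z_j=\tilde T_j(y_j,X)$ in place of $Z_j$. Truncate $\xi$ at $k_N=\lceil\log\log N\rceil$. Call the resulting function $\tilde s$.

*Step 2.* Add to $\tilde\beta$ the second-half average of $\tilde{\mathcal I}^{-1}\tilde s$.

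*Step 3.* Exchange the halves and repeat. Let $\hat\beta$ be the mean of the two estimates.

### 2.2. Asymptotic properties

We use the following conditions.

(A1) Each $f_j(\cdot|X)$ is positive and differentiable on $\mathbb R$. The quantities $f_j$, $|f_j'|$ and $1/f_j(0|X)$ are bounded uniformly in $X$.

(A2) The matrix $X$ is bounded, and $\mathbb E(X^TX)$ is positive definite.

(A3) The map $\theta\mapsto\Sigma(\theta)$ is a $C^2$ homeomorphism from an open set onto a set of positive definite correlation matrices. Its partial derivatives are linearly independent.

(A4) The estimates $\tilde\beta$ and $\tilde\theta$ are root-$N$ consistent, and $\sup_X\|\tilde D-D\|=o_p(1)$. Moreover, $|\tilde T_j|\le\log N$ and $\int(\tilde T_j-T_j)^2d\mathbb P=O_p(N^{-1/2-\gamma})$ for some $\gamma>0$.

Conditions A1 and A2 are close to those of [4]. Condition A3 covers exchangeable, AR(1) and unstructured matrices. Condition A4 is needed only for attaining the bound. We write $\preceq$ for the positive semidefinite order and $\prec$ for its strict version.

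**Lemma 2.1.** *Under A3, the series (2) converge and*
$$M_k^{-1}\preceq\Sigma^{\circ(k+1)}/(k+1)\quad(k\ge0),\qquad 0\prec K\preceq\bar K\preceq V.\tag{5}$$
*If every $Z_j$ is correlated with some other $Z_l$, then $\bar K\prec V$. If $\Sigma$ is unstructured, then*
$$\bar K=a_0\Sigma+\tfrac12a_1\Sigma^{\circ2}+\sum_{k\ge2}a_kM_k^{-1}.\tag{6}$$

For $k=1$, the first inequality in (5) is due to Styan [16].

**Lemma 2.2.** *Under (1) and A1–A3, if $X$ takes finitely many values, there are estimators satisfying A4.*

**Theorem 2.3.** *Assume (1) and A1–A3. For every $c\in\mathbb R^d$ and $\varepsilon>0$, the model contains a path $\mathbb P_v$ through the true law, differentiable in quadratic mean and with coefficients $\beta_v$, such that every estimator sequence $\check\beta$ satisfies*
$$\sup_{R>0}\ \liminf_{N\to\infty}\ \sup_{|v|\le R/\sqrt N}N\,\mathbb E_v\{c^T(\check\beta-\beta_v)\}^2\ \ge\ c^T\mathcal I^{-1}c-\varepsilon .$$
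*Every regular estimator has asymptotic covariance at least $\mathcal I^{-1}$.*

**Theorem 2.4.** *Under (1) and A1–A4,*
$$\sqrt N(\hat\beta-\beta_0)=N^{-1/2}\sum_{i=1}^N\mathcal I^{-1}s_i+o_p(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).$$
*The estimator is regular along the paths of Theorem 2.3. If every $Z_j$ is correlated with some other $Z_l$, then $\mathcal I^{-1}\prec\mathcal I_0^{-1}$.*

For sparse $\beta_0$, both theorems apply with $D$ restricted to the active columns. The lower bound then holds even for an estimator that is told the support. It is attained, under A4, by running Algorithm 1 after any consistent selector.

The choice $X=I$ gives an explicit answer for marginal quantiles without covariates. In the bivariate normal copula model of [9], with unknown correlation $\rho$, formula (6) shows that the variance bound for the $\tau$th quantile of the first margin is
$$\frac{\varphi^2}{f_1(0)^2}\left[1+\frac{z^2}2+\sum_{k\ge2}H_k(z)^2\,\frac{(1-\rho^2)\{1+k(1-\rho^2)\}}{\{1+k(1-\rho^2)\}^2-\rho^{2k+2}}\right].$$

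## 3. Efficiency comparisons

Define
$$\mathcal G(\Sigma,\tau)=\sup_{u\ne0}\frac{u^TVu}{u^TKu}.$$
By (3) and (5), $\mathcal I\preceq\mathbb E(D^TK^{-1}D)\preceq\mathcal G\,\mathcal I_0$. Hence no regular estimator reduces the variance $c^T\mathcal I_0^{-1}c$ by a factor greater than $\mathcal G$.

This factor is attained. Choose $u\ne0$ with $Vu=\mathcal GKu$. Take $d=1$, normal margins that do not depend on $X$ or $j$, and $X=\pm Vu$ with equal probabilities. Then $\bar D=0$ and $\mathcal I=\mathcal G\,\mathcal I_0$. By Lemma 2.2, Algorithm 1 achieves this gain even when $\theta$ is unknown. Thus $\mathcal G$ is exactly the largest possible improvement over all designs.

**Theorem 3.1.** *Let $n\ge2$. The positive constants $c_\tau,C_\tau$ below depend only on $\tau$.*

*(a) For exchangeable $\Sigma$ with correlation $\rho$,*
$$\sup_{n\ge2,\ 0\le\rho<1}\mathcal G=\frac{\tau(1-\tau)}{\varphi^2},$$
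*which equals $\pi/2$ at the median.*

*(b) For $\sigma_{jl}=\rho^{|j-l|}$ with $0\le\rho<1$,*
$$c_\tau\le\frac{\mathcal G}{\min\{n^{1/2},(1-\rho)^{-1/4}\}}\le C_\tau .$$

*(c) Let $\mathcal M_n$ be the set of positive definite correlation matrices with nonnegative partial correlations, that is, with $Q_{jl}\le0$ for $j\ne l$. Then*
$$\sup_{0<\tau<1}\ \sup_{\Sigma\in\mathcal M_n}\mathcal G=2n-1 .$$
*For each fixed $\tau$, $\sup_{\Sigma\in\mathcal M_n}\mathcal G\ge c_\tau n$.*

*(d) If $n\ge3$, $\tau=1/2$ and $\Sigma$ is exchangeable, then $\mathcal G\to\infty$ as $\rho\downarrow-1/(n-1)$.*

The two dependent structures used in [4] therefore behave differently. With nonnegative exchangeable correlation, the optimal median equations have efficiency at least $2/\pi$ for every design and every number of visits. With AR(1) correlation, their efficiency can be of order $n^{-1/2}$, although their working matrix is exactly right.

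The gain uses information that is absent from the signs. For example, at the median $s$ is an odd function of $Z$. When $n=2$ it is therefore uncorrelated with $S_1S_2$, so its projection on functions of $(X,S)$ is linear in $S$. Nevertheless $\mathcal I\succ\mathcal I_0$ for every $\rho\ne0$.

## 4. Conclusions

We obtained a closed-form efficiency bound for longitudinal quantile regression under a Gaussian copula, an estimator attaining it under A4, and sharp limits on its advantage over estimating equations. The improvement has a price: Algorithm 1 relies on the copula being correct, whereas sign equations use it only for weighting.

The bound concerns margins that vary freely with the visit and the covariates. Further assumptions, such as identically distributed errors, may lower it. All comparisons let $N\to\infty$ with $n$, $\Sigma$ and $\tau$ fixed, and we make no claim about finite-sample performance.

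## Appendix

**Proof of Lemma 2.1.** For a vector $g=(g_1,\dots,g_n)^T$ of functions of one variable, put
$$\mathcal Og=\sum_j\{(QZ)_jg_j(Z_j)-g_j'(Z_j)\}.$$
This is the score operator of [8,11], written on the normal scale. If $g=\sum_kc_kH_k$ with $c_k\in\mathbb R^n$, then $\mathcal Og=\sum_kc_k^Te_k$. For polynomials $p$ and $g$, Gaussian integration by parts gives
$$\mathbb E(p\,\mathcal Og)=\sum_j\mathbb E\{g_j(Z_j)\partial_jp(Z)\}.\tag{7}$$
Take $p=\mathcal O\tilde g$ and integrate by parts once more. This gives
$$\mathbb E(\mathcal Og\,\mathcal O\tilde g)=\sum_{j,l}Q_{jl}\mathbb E\{g_j(Z_j)\tilde g_l(Z_l)\}+\sum_j\mathbb E\{g_j'(Z_j)\tilde g_j'(Z_j)\}.\tag{8}$$
Recall that $H_k'=\sqrt kH_{k-1}$ and $\mathbb E\{H_k(Z_j)H_{k'}(Z_l)\}=1_{k=k'}\sigma_{jl}^k$. Equations (7) and (8) yield
$$\mathbb E(e_ke_{k'}^T)=1_{k=k'}M_k,\qquad \mathbb E(w_ke_{k'}^T)=1_{k=k'}I.$$
Thus $r_k$ is orthogonal to every $e_{k'}$, and
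$$\operatorname{Var}(r_k)=\Sigma^{\circ(k+1)}/(k+1)-M_k^{-1}.\tag{9}$$
This proves the first inequality in (5).

The entries of $e_k$ and $w_k$ have degree $k+1$ and are orthogonal to all polynomials of smaller degree. For $e_k$ this follows from (7), because $\mathbb E(\partial_jp|Z_j)$ is a polynomial of degree less than that of $p$. Hence these entries, and those of $r_k$, belong to the Gaussian chaos of order $k+1$. Different chaoses are orthogonal.

Since $\int_z^\infty H_{k+1}\,d\Phi=\varphi H_k(z)/\sqrt{k+1}$, we have $S=\varphi\sum_kH_k(z)w_k$ in $L^2$. This proves the formula for $V$ and the identity $\sum_ka_k/(k+1)=\tau(1-\tau)$. It also shows that
$$\psi:=S-\xi=\varphi\sum_kH_k(z)M_k^{-1}e_k$$
converges in $L^2$, with covariance $K\succeq a_0\Sigma\succ0$.

The entries of $\dot\ell$ are centred quadratic forms, and (7) gives $\mathbb E(e_1\dot\ell^T)=C$. Therefore $\ell^*$ is orthogonal to every $e_k$ and has covariance $J$. Because the normal margins do not depend on $\theta$, $\dot\ell$ is orthogonal to every function of a single $Z_j$. In particular, $\mathbb E(w_1\ell^{*T})=-\Gamma$. If $\vartheta^T\ell^*=0$, then $\Gamma\vartheta=0$, so $\vartheta^T\dot\ell=0$, and A3 forces $\vartheta=0$. Hence $J\succ0$. We also obtain
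$$\mathbb E(\psi\dot\ell^T)=\mathbb E(\zeta\dot\ell^T)=-\mathbb E(\xi\dot\ell^T)=-\mathbb E(S\ell^{*T})=B.\tag{10}$$

Put $\bar\psi=\psi-\zeta$. Then $\operatorname{Var}(\bar\psi)=\mathbb E(S\bar\psi^T)=\bar K$. Consequently,
$$V-\bar K=\operatorname{Var}(\xi+\zeta)=\operatorname{Var}(\varphi zr_1+\zeta)+\sum_{k\ge2}a_k\operatorname{Var}(r_k),\tag{11}$$
which completes (5).

The off-diagonal entries of $\Sigma^{\circ k}$ decay exponentially in $k$. By (9),
$$k^2\operatorname{Var}(r_k)\to\operatorname{diag}(Q_{jj}-1).$$
We have $Q_{jj}>1$ whenever $Z_j$ is correlated with another coordinate. Infinitely many $a_k$ are positive, since consecutive Hermite polynomials have no common zero. Thus (11) gives the strict inequality.

Finally, suppose that $\Sigma$ is unstructured. The $n(n+1)/2$ linearly independent entries of $e_1$ and $\ell^*$ then span the second chaos. By (10), $\varphi zr_1+\zeta$ is orthogonal to all of them, so it vanishes. Equations (9) and (11) give (6). ∎

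**Proof of Lemma 2.2.** Take $\tilde\beta$ to be the ordinary regression quantile, which is root-$N$ consistent under A1 and A2.

Divide the subjects into strata according to $X$. Within one stratum, let $\hat\kappa_{jl}$ be Kendall's coefficient for visits $j$ and $l$. Then $\sin(\pi\hat\kappa_{jl}/2)$ is root-$N$ consistent for $\sigma_{jl}$. By A3, an approximate minimum-distance fit gives a root-$N$ consistent $\tilde\theta$. Kernel density estimates within each stratum, evaluated at $x_j^T\tilde\beta$, give a consistent $\tilde D$.

In a stratum of size $l$, which is of order $N$, put
$$\tilde T_j(y)=\Phi^{-1}(\hat u),\qquad \hat u=\frac{1+\#\{i:y_{ij}\le y\}}{l+2}.$$
Then $|\tilde T_j|\le\{2\log(l+2)\}^{1/2}$. Let $u$ be the true distribution function at $y$, and suppose that $l^{-2/3}\le u\le1/2$.

We have $\mathbb E(\hat u-u)^2=O(u/l)$. By Chernoff's inequality, $u/2\le\hat u\le3/4$ except with probability $O(e^{-cl^{1/3}})$. On this interval $(\Phi^{-1})'=O(1/u)$. The mean squared error of $\tilde T_j(y)$ is therefore $O\{1/(lu)\}$, and integration over $u$ gives $O(l^{-1}\log l)$.

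The range $u<l^{-2/3}$ contributes $O(l^{-2/3}\log l)$, and the upper half is symmetric. Markov's inequality now gives A4 for any $\gamma<1/6$. ∎

**Proof of Theorem 2.3.** We first construct paths in the model. Fix $t\in\mathbb R^d$ and $\vartheta\in\mathbb R^m$. Let $G:\mathbb R\to\mathbb R^{n\times n}$ and $g_0:\mathbb R\to\mathbb R^n$ be smooth and compactly supported, with $G(z)=I$ and $g_0(z)=0$. Keeping the true maps $T_j$ fixed, put
$$u_j(v,X)=T_j\{x_j^T(\beta_0+vt),X\}-z.$$
By A1 and A2, $u=vDt/\varphi+O(v^2)$ uniformly in $X$. Draw $W\sim N(0,\Sigma(\theta_0+v\vartheta))$ independently of $X$, and define $y$ by
$$T_j(y_j,X)=W_j+\big[G(W_j)u(v,X)+vg_0(W_j)\big]_j .\tag{12}$$

For small $v$, the right side is increasing in $W_j$. Hence the copula is Gaussian, and the conditional $\tau$th quantile is exactly $x_j^T(\beta_0+vt)$. Each new marginal distribution function is the old one composed with a diffeomorphism of $[0,1]$ that is uniformly $C^2$-close to the identity. Thus A1 continues to hold.

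The right side of (12) has a positive density that is continuously differentiable in $(u,v)$, with continuous Fisher information. This family is differentiable in quadratic mean [17, Lemma 7.6]. The uniform expansion of $u$ gives the same property for the path. Differentiating the change-of-variables formula, its score at $v=0$ is
$$\mathcal Og+\vartheta^T\dot\ell,\qquad g=GDt/\varphi+g_0,\qquad \varphi g(z)=Dt.\tag{13}$$

We next show that such scores approximate $t^Ts$. Put $b=\bar A^Tt$, choose $\vartheta=-J^{-1}B^Tb$, and define
$$g^*(x)=\varphi\sum_kH_k(z)H_k(x)M_k^{-1}A(X)^Tt-x\Gamma\vartheta .$$
Then
$$\mathcal Og^*+\vartheta^T\dot\ell=t^TA(X)\psi+\vartheta^T\ell^*=t^Ts,$$
and
$$\varphi g^*(z)=(D-\bar D)t+Kb+BJ^{-1}B^Tb=Dt.$$
Since $A(X)^Tt-K^{-1}Dt$ does not depend on $X$, we can write $g^*=G^*Dt/\varphi+g_0^*$. Here
$$G^*(x)=\varphi^2\sum_kH_k(z)H_k(x)M_k^{-1}K^{-1}$$
satisfies $G^*(z)=I$, and $g_0^*$ is nonrandom with $g_0^*(z)=0$.

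Consider the Gaussian Sobolev space with squared norm $\int(g^2+g'^2)\,d\Phi$. For $g=\sum c_kH_k$ this equals $\sum(k+1)c_k^2$. The Schur product theorem gives $M_k\succeq kI$, so the entries of $G^*$ and $g_0^*$ belong to this space. Smooth compactly supported functions are dense in it, and evaluation at $z$ is continuous. We can therefore approximate $G^*$ and $g_0^*$ by admissible $G$ and $g_0$ with the same values at $z$. By (8), $\mathcal O$ is continuous from this space into $L^2$. Hence the scores (13) converge to $t^Ts$.

Now
$$s=(D-\bar D)^TK^{-1}\psi+\bar D^T\bar K^{-1}\bar\psi .$$
Since $Z$ and $X$ are independent, $\operatorname{Var}(s)=\mathcal I$, which is positive definite by A1 and A2. Take $t=\mathcal I^{-1}c$ with $c\ne0$.

Along a path with Fisher information $i$, the local asymptotic minimax theorem gives the lower bound $(c^Tt)^2/i$ for estimating $c^T\beta_v$ [17, Theorem 8.11]. The convolution theorem gives the same bound for the asymptotic variance of regular estimators [17, Theorem 8.8]. Letting $i\to t^T\mathcal It$ proves both assertions. ∎

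**Proof of Theorem 2.4.** We condition on the first half of the sample and take expectations over a new subject. By (2), $K$ is continuous in $\theta$. Hence the plug-in versions of $A(X)$, $\bar A$ and $\mathcal I$ are consistent, uniformly in $X$.

Let $p_\theta$ denote either the truncated $\xi$ or $\zeta$, computed from $\Sigma(\theta)$. Under $N(0,\Sigma(\theta))$, this polynomial is centred and orthogonal to every $e_k$. By (7) and completeness of the Hermite polynomials,
$$\mathbb E_\theta p_\theta=0,\qquad \mathbb E_\theta(\partial_jp_\theta\mid Z_j)=0\quad(1\le j\le n).\tag{14}$$

Its degree is at most $k_N+1$. Near $\theta_0$, its coefficients and their first derivatives in $\theta$ are bounded by $(Ck_N)^{Ck_N}$ for a constant $C$. It follows that $p_\theta$, its first two derivatives in $Z$, and their first derivatives in $\theta$ are $N^{o(1)}$ on $[-\log N,\log N]^n$. Their fixed Gaussian moments are also $N^{o(1)}$. By Cauchy–Schwarz, the event that $Z$ lies outside this cube contributes $O(N^{-1})$ to all the remainders below.

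Decompose
$$p_{\tilde\theta}(\tilde Z)-p_{\theta_0}(Z)=\{p_{\theta_0}(\tilde Z)-p_{\theta_0}(Z)\}+\{p_{\tilde\theta}(Z)-p_{\theta_0}(Z)\}+R .$$

* In the first term, $\tilde Z_j-Z_j$ depends only on $(Z_j,X)$. By (14), the linear Taylor term has mean zero given $X$. The remainder has $L^1$ norm $O_p(N^{o(1)-1/2-\gamma})$.
* By (14) at $\tilde\theta$, the second term has mean
$$(\mathbb E_{\theta_0}-\mathbb E_{\tilde\theta})p_{\tilde\theta}=-\mathbb E(p_{\theta_0}\dot\ell^T)(\tilde\theta-\theta_0)+O_p(N^{o(1)-1}).$$
* The mixed difference $R$ has $L^1$ norm $O_p(N^{o(1)-3/4})$.

The same derivative bounds show that the whole difference is $o_p(1)$ in $L^2$.

Only $r_1$ contributes to $\mathbb E(\xi\dot\ell^T)$, so (10) also holds after truncation. The two estimated corrections in (4) therefore contribute $-\bar AB(\tilde\theta-\theta_0)$ and $+\bar AB(\tilde\theta-\theta_0)$ to the mean of $\tilde s$, up to $o_p(N^{-1/2})$. These terms cancel.

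By A1 and A2,
$$\mathbb E\{S(\tilde\beta)|X\}=-D(\tilde\beta-\beta_0)+O_p(N^{-1}),\qquad \mathbb E\|S(\tilde\beta)-S\|^2=o_p(1).$$
Also $\mathbb E\{A(X)D\}=\mathcal I$, and the truncation error of $\xi$ tends to zero in $L^2$. Thus
$$\mathbb E\tilde s=-\mathcal I(\tilde\beta-\beta_0)+o_p(N^{-1/2}),\qquad \mathbb E\|\tilde s-s\|^2=o_p(1).$$
By Chebyshev's inequality, Step 2 produces $\beta_0$ plus the second-half average of $\mathcal I^{-1}s_i$, up to $o_p(N^{-1/2})$. Averaging over the two halves proves the expansion and the normal limit.

For a score (13), we have $\mathbb E(\psi\,\mathcal Og|X)=\varphi g(z)=Dt$ and $\mathbb E(\zeta\,\mathcal Og|X)=0$. By (10), $\mathbb E(s\dot\ell^T)=0$. The covariance of $\mathcal I^{-1}s$ with the score is therefore $t$, and Le Cam's third lemma gives regularity.

Finally, if $\bar K\prec V$, then $\mathcal I\succeq\mathbb E(D^T\bar K^{-1}D)\succ\mathcal I_0$. ∎

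**Proof of Theorem 3.1.** In this proof $c$ and $C$ are positive constants depending only on $\tau$. Since $M_0^{-1}=\Sigma$ and $M_k\succeq kI$,
$$\varphi^2\Sigma\preceq K\preceq\varphi^2\Sigma+2\tau(1-\tau)I.\tag{15}$$

*Part (a).* For exchangeable $\Sigma$,
$$Q\circ\Sigma^{\circ k}=\frac1{1-\rho}\left(I-\frac{\rho}{1+(n-1)\rho}\Sigma^{\circ k}\right).$$
The eigenvalue of $M_k$ on the vector $\mathbf 1$ is therefore
$$\mu_k=k+\frac{1+(n-1)\rho(1-\rho^k)/(1-\rho)}{1+(n-1)\rho}.\tag{16}$$
For $\rho\ge0$, its eigenvalue on $\mathbf 1^\perp$ is at most $k+(1-\rho)^{-1}$.

On $\mathbf 1$, the eigenvalue of $V$ is
$$\sum_k\frac{a_k\{1+(n-1)\rho^{k+1}\}}{k+1}\le\tau(1-\tau)\{1+(n-1)\rho\}.\tag{17}$$
By (15), its ratio to the eigenvalue of $K$ is at most $\tau(1-\tau)/\varphi^2$.

On $\mathbf 1^\perp$, the ratio of the $k$th terms in (2) is at most
$$\frac{k(1-\rho^{k+1})+\sum_{j=0}^k\rho^j}{k+1}\le\frac{1+3k/2}{k+1}<\frac32 .$$
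Here we used $\rho^j\le1-j/(k+1)+j\rho^{k+1}/(k+1)$. Integrating the bivariate normal density at $(z,z)$ over the correlation gives
$$\tau(1-\tau)=\frac1{2\pi}\int_0^1\frac{e^{-z^2/(1+r)}}{\sqrt{1-r^2}}\,dr\ge\frac{e^{-z^2}}4=\frac\pi2\varphi^2 .$$
Since $\pi/2>3/2$, the upper bound follows.

For fixed $\rho>0$, (15) and the left side of (17) show that the ratio on $\mathbf 1$ tends to $\varphi^{-2}\sum_ka_k\rho^k/(k+1)$ as $n\to\infty$. Letting $\rho\uparrow1$ proves sharpness.

*Part (b).* The classical asymptotic formula [18, Section 8.22] gives, for fixed $z$,
$$H_k(z)^2=\{2/(\pi k)\}^{1/2}e^{z^2/2}\big\{\cos^2\big(z\sqrt{k+1/2}-k\pi/2\big)+o(1)\big\}.$$
The squared cosines for consecutive indices sum to $1+o(1)$. Since $a_0>0$,
$$a_k\le C(k+1)^{-1/2},\qquad \sum_{k+1\le x}a_k\ge c\sqrt x\quad(x\ge1).\tag{18}$$

Let $L$ be the Laplacian of the path with $n$ vertices, and let $\Pi=\operatorname{diag}(1,0,\dots,0,1)$. The AR(1) matrix $\Sigma_r$ with parameter $r=1-\eta$ satisfies
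$$\eta\Sigma_r^{-1}=\frac{rL+\eta^2I+r\eta\Pi}{1+r}.$$
Consequently,
$$c(L+\eta^2I+\eta\Pi)\preceq\eta\Sigma_r^{-1}\preceq L+\eta^2I+\eta\Pi.\tag{19}$$
The lower bound is immediate for $r\ge1/2$. For $r<1/2$, use $L+\eta\Pi\preceq5I\preceq20\eta^2I$. Put $\delta=1-\rho$.

We first estimate $K$. The difference $Q\circ\Sigma^{\circ k}-Q$ is the adjacency matrix of the path multiplied by $\rho(1-\rho^k)/(1-\rho^2)\le k/2$. Its norm is at most $k$. Together with $M_k\succeq kI$, this gives
$$\tfrac12(Q+kI)\preceq M_k\preceq Q+2kI .$$
For $\lambda>0$, (18) shows that $\sum_ka_k/(\lambda^{-1}+k)$ lies between constant multiples of $\lambda+\sqrt\lambda$. Diagonalizing $\Sigma$, we obtain
$$c(\Sigma+\Sigma^{1/2})\preceq K\preceq C(\Sigma+\Sigma^{1/2}),\tag{20}$$
where these powers are ordinary matrix powers.

Next we bound $V$. For $l\ge1$, put $\eta_l=1-\rho^l$, so that $\delta\le\eta_l\le l\delta$. Applying (19) to both $\rho$ and $\rho^l$ gives
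$$\Sigma^{\circ l}\preceq C\eta_l(\delta Q+\eta_l^2I)^{-1}.$$
On an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the right side is at most $C\min\{l\lambda,(\lambda/\delta)^{1/2}\}$. For all $x,y>0$,
$$\sum_{l\ge1}l^{-3/2}\min(lx,y)\le C\sqrt{xy}.$$
Thus (2) and (18) imply
$$V\preceq C\delta^{-1/4}\Sigma^{3/4}.\tag{21}$$
Since $\lambda^{3/4}\le\lambda+\lambda^{1/2}$, (20) and (21) give $\mathcal G\le C\delta^{-1/4}$.

Now suppose that $\delta<n^{-2}$. The largest eigenvalue of $\Sigma$ is at least $n\rho^{n-1}\ge n/2$. Moreover, $Q\succeq L/(3\delta)$, and the second smallest eigenvalue of $L$ is $4\sin^2\{\pi/(2n)\}\ge4/n^2$. All other eigenvalues of $\Sigma$ are therefore at most $\delta n^2$.

Write $u=u_1+u_2$, where $u_1$ is the projection on the leading eigenvector. Use $V\preceq nI$ for $u_1$ and (21) for $u_2$. Then
$$u^TVu\le2u_1^TVu_1+2u_2^TVu_2\le4u_1^T\Sigma u_1+C\sqrt n\,u_2^T\Sigma^{1/2}u_2\le C\sqrt n\,u^TKu .$$
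This completes the upper bound.

For the lower bound, let $b=\lfloor\min(n/2,\delta^{-1/2})\rfloor\ge1$. Let $u$ consist of $b$ ones, then $b$ minus ones, then zeros. Its entries sum to zero, so $u^T\Sigma u\le8b^3\delta$. By (20) and Cauchy–Schwarz,
$$u^TKu\le C\{u^T\Sigma u+\|u\|(u^T\Sigma u)^{1/2}\}\le Cb^2\sqrt\delta .$$

Restrict to the first $2b$ coordinates, and put $v_j=b+\tfrac12-j$. Then $u^Tv=b^2$. If $\eta b\le1$, (19) in dimension $2b$ gives $v^T\Sigma_r^{-1}v\le6b/\eta$. Hence
$$u^T\Sigma_ru\ge\frac{(u^Tv)^2}{v^T\Sigma_r^{-1}v}\ge\frac{\eta b^3}6 .$$
For $l\le1/(b\delta)$, we have $l\delta/2\le\eta_l\le1/b$. Keeping these terms in (2) and applying (18),
$$u^TVu\ge\frac{\delta b^3}{12}\sum_{k+1\le1/(b\delta)}a_k\ge c\,b^{5/2}\sqrt\delta .$$
Thus $\mathcal G\ge c\sqrt b$, which proves (b).

*Part (c).* On $[-1,1]$ we have $x^{2k+1}\ge(2k+1)x-2k$, with equality at $x=1$. Since $Q_{jl}\le0$ off the diagonal,
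$$\sum_{j,l}Q_{jl}\sigma_{jl}^{2k+1}\le(2k+1)\operatorname{tr}(Q\Sigma)-2k\,\mathbf 1^TQ\mathbf 1\le(2k+1)n-2k .$$
The last step uses $\mathbf 1^TQ\mathbf 1\ge1/\sigma_{11}=1$, which follows from Cauchy–Schwarz. Therefore
$$\operatorname{tr}\left(M_k\frac{\Sigma^{\circ(k+1)}}{k+1}\right)\le\frac{(3k+1)n-2k}{k+1}.$$
By (5), all $n$ eigenvalues of this product are real and at least one. The largest is thus at most
$$\frac{(3k+1)n-2k}{k+1}-(n-1)=\frac{1+(2n-1)k}{k+1}\le2n-1 .$$
Summing in (2) gives $V\preceq(2n-1)K$.

Exchangeable matrices with $\rho\ge0$ belong to $\mathcal M_n$. As $\rho\uparrow1$, (16) gives $\mu_k\to\{1+(2n-1)k\}/n$. Since $\mu_k\ge k$, dominated convergence shows that the ratio on $\mathbf 1$ tends to
$$\left\{\sum_k\pi_k\frac{k+1}{1+(2n-1)k}\right\}^{-1},\qquad \pi_k=\frac{a_k}{(k+1)\tau(1-\tau)} .$$
The $\pi_k$ sum to one. As $\tau\downarrow0$, Mills' ratio gives $\tau\sim\varphi/|z|$, so $\pi_k\to0$ for every fixed $k$. The displayed ratio therefore tends to $2n-1$.

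For fixed $\tau$, divide the visits into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Put $\alpha_j=1/3$ in the first group and $\alpha_j=2/3$ in the second. Let $\sigma_{jl}=\alpha_j\alpha_l$ for $j\ne l$. The Sherman–Morrison formula shows that $\Sigma\in\mathcal M_n$.

Take $u_j=1/(n_1\alpha_j)$ in the first group and $u_j=-1/(n_2\alpha_j)$ in the second. Then $u^T\alpha=0$, so $u^T\Sigma u\le\|u\|^2\le C/n$. By (15), $u^TKu\le C/n$. On the other hand,
$$u^TVu\ge\sum_{k\ge1}\frac{a_k}{k+1}\{(2/3)^k-(1/3)^k\}^2>0,$$
and this lower bound does not depend on $n$. Hence $\mathcal G\ge cn$.

*Part (d).* Let $\rho\downarrow\rho_0=-1/(n-1)$, where $|\rho_0|<1$. The denominator in (16) tends to zero. The numerator tends to $(\rho_0^k-\rho_0)/(1-\rho_0)$, which is positive for every $k\ne1$. Thus $\mu_k\to\infty$ for those $k$.

At the median $a_1=0$. By dominated convergence, the eigenvalue $\sum_ka_k/\mu_k$ of $K$ tends to zero. The corresponding eigenvalue of $V$ is at least
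$$\frac{a_2}3\{1+(n-1)\rho^3\}\to\frac{a_2}3\{1-(n-1)^{-2}\}>0 .$$
Therefore $\mathcal G\to\infty$. ∎
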